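\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eop}{\hfill$\blacksquare$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{The Exact Asymptotic Minimax Error of Least Squares\\ from One Sketch and a Fixed Number of Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized least squares solver typically compresses the data once and then refines its answer with a few exact gradients. We determine the smallest worst case prediction error of such a solver, over all oblivious sketches with $m$ rows and all algorithms that make $t$ adaptive gradient queries. The result is asymptotic: $t$ is fixed, the number $d$ of unknowns grows with $d/m\to\gamma\in(0,1)$, and the data may have arbitrarily many rows. The limit is the value of an explicit control problem for $(t+1)\times(t+1)$ matrices. It is approached by a Gaussian sketch with coordinatewise shrinkage of the gradients in the basis of the sketch's triangular factor. With one gradient, the best approximation factor for the squared residual is $1/((1-\gamma)(1+\artanh\gamma))$. As $t$ grows, the limiting error decays at a rate strictly better than the rate $\gamma$ of sketch-preconditioned Krylov methods. As $\gamma\to1$ this rate lies between $0.9375$ and $0.9425$.
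\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times d}$ have rank $d$, let $y\in\R^n$, and write
\[
x_{LS}=\arg\min_x\norm{Ax-y}^2,\qquad y^\perp=y-Ax_{LS}.
\]
A sketch replaces the data by $(SA,Sy)$, where $S\in\R^{m\times n}$ is random. Sridhar, Pilanci and \"Ozg\"ur \cite{spo} proposed to treat the recovery of $x_{LS}$ from a Gaussian sketch as an estimation problem. They proved lower bounds on the prediction error $\norm{A(\widetilde x-x_{LS})}^2$ of arbitrary estimators, and improved the sketched solution by James-Stein shrinkage.

Their bounds concern estimators that never return to the data. Accurate solvers do return to it: they use the sketch as a preconditioner and evaluate gradients $A^T(Ax-y)$ \cite{rt,amt,pw}. For such solvers, optimality has been understood only inside a Krylov class, where a Gaussian sketch reduces the squared error by the factor $d/m$ per gradient \cite{lp}. This paper answers the estimation question without restricting the algorithm. Given one sketch and $t$ gradients, how small can the error be?

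\subsection{Our Contributions}
Throughout, $t$ is fixed while $m,d\to\infty$ with $d/m\to\gamma\in(0,1)$. The worst case includes arbitrarily tall and ill-conditioned $A$, and arithmetic is exact.

Our main result (Theorem \ref{th:main}) is that the minimax prediction error converges to $(\Phi_t(\gamma)-1)\norm{y^\perp}^2$. Here $\Phi_t(\gamma)$ is the value of a control problem whose size depends only on $t$. The lower bound covers every oblivious sketch and every adaptive, nonlinear, randomized algorithm. The upper bound converts each continuous control into an explicit linear iteration.

We then analyze the control problem. We solve it for $t=1$, which gives an optimal one-gradient estimator in closed form. For every $t$ we find its leading behaviour as $\gamma\to1$ (Theorem \ref{th:explicit}).

Finally we bound the rate at which $\Phi_t(\gamma)-1$ decays in $t$ (Theorem \ref{th:rate}). The rate $\gamma$ is suboptimal for every $\gamma$, although it is correct to first order as $\gamma\to0$. When the oversampling vanishes, the best algorithm needs between $15.4$ and $16.9$ gradients per factor $e$ of error reduction. We do not determine this last constant exactly.

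\subsection{Previous Works}
For $t=0$ and a Gaussian sketch, the problem is regression with Gaussian design, where the minimaxity of least squares goes back to Stein \cite{stein}. Epperly and Webber \cite{ew} recently proved that a random orthonormal matrix is the minimax sketch for the sketch-and-solve estimator. These results and those of \cite{spo} allow no gradients.

The closest work for $t\ge1$ is that of Lacotte and Pilanci \cite{lp}. They consider iterates in $x_0+(A^TS^TSA)^{-1}\operatorname{span}\{\text{past gradients}\}$ and show that the optimal asymptotic rate in this class is $\gamma$ for Gaussian sketches. Their rate for orthonormal sketches also tends to $\gamma$ when $n\gg m$. Lower bounds for unrestricted matrix-vector algorithms appear in \cite{bhsw,chewi,dem}, but there the algorithm holds no sketch. Exact limits for first order methods in random statistical models were obtained in \cite{cmw}.

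Several of our tools are borrowed. Reweighting a triangular factor is the idea behind the covariance estimator of James and Stein \cite{js}. The hard instances come from the Hunt-Stein argument \cite{bm}. Revealing a hidden rotation one query at a time follows \cite{chewi,dem}. The Fock space model of Gaussian block matrices is due to Voiculescu and Shlyakhtenko \cite{voi,shl}, and acceleration by conformal maps is classical \cite{nv}.

\subsection{Organization}
Section \ref{sec:back} defines the model and the control problem. Section \ref{sec:lower} states the lower bound and Section \ref{sec:est} gives the matching estimator. Section \ref{sec:expl} contains explicit values and rates, and Section \ref{sec:conc} lists open questions. All proofs are in Section \ref{sec:proofs}.

\section{Background}\label{sec:back}
\subsection{Sketches and Gradient Queries}
A \emph{$t$-query method} draws $S\in\R^{m\times n}$ from a distribution that does not depend on the data, and observes $S$, $SA$ and $Sy$. It then chooses $t$ points $x$ adaptively, receives $\norm{Ax-y}^2$ and $A^T(Ax-y)$ at each, and outputs $\widetilde x$. Its choices may be arbitrary measurable randomized functions of what it has seen. The minimax error is
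\[
R_t(m,d)=\sup_{n>m}\ \inf_{\text{methods}}\ \sup_{A,y}\ \frac{\E\norm{A(\widetilde x-x_{LS})}^2}{\norm{y^\perp}^2},
\]
where $A$ has rank $d$ and $y^\perp\ne0$. Recall that $\norm{Ax-y}^2=\norm{y^\perp}^2+\norm{A(x-x_{LS})}^2$.

A Gaussian sketch has independent $\N(0,1/m)$ entries. Let $\widehat x$ minimize $\norm{SAx-Sy}$. Factor $SA=Q\widehat L$, where $Q$ has orthonormal columns and $\widehat L$ is lower triangular with positive diagonal.

\begin{lemma}\label{lem:can}
For a Gaussian sketch with $m>d$, put $v=\widehat L(x-\widehat x)/\norm{y^\perp}$. Then
\begin{equation}\label{eq:can}
\frac{\norm{Ax-y}^2}{\norm{y^\perp}^2}=1+(v-\xi)^TH^{-1}(v-\xi),\qquad H=LL^T .
\end{equation}
Here $\xi\sim\N(0,I_d/m)$, and $L$ is lower triangular with $mL_{jj}^2\sim\chi^2_{m-d+j}$ and $L_{jl}\sim\N(0,1/m)$ for $l<j$. All these variables are independent.
\end{lemma}

The matrix $H$ has the spectrum of a Wishart matrix, but its coordinates are not exchangeable. A Krylov method uses only the spectrum. An optimal method also uses the order of the coordinates.

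\subsection{A Matrix Control Problem}
Put $T=t+1$ and $\ell=\log\frac1{1-\gamma}$. A \emph{control} is a square integrable function $\Omega$ on $[0,\ell]$ whose values are $T\times T$ lower triangular matrices with unit diagonal. Given a control and $u\in\R^T$, consider
\begin{equation}\label{eq:ode}
\begin{gathered}
X(s)=uu^T+\int_0^s\Gamma(s')\,ds',\qquad D(s)=\int_s^\ell e^{2(s-s')}\Gamma(s')\,ds',\\
\Gamma=\Omega X\Omega^T+(I-\Omega)D(I-\Omega)^T .
\end{gathered}
\end{equation}
With $u=e_1$, define
\begin{equation}\label{eq:phi}
\Phi_t(\gamma)=\inf\big\{q^TX(\ell)q:\ \Omega\text{ a control},\ q\in\R^T,\ u^Tq=1\big\}.
\end{equation}

\begin{lemma}\label{lem:ode}
System \eqref{eq:ode} has a unique bounded solution. It is positive semidefinite and depends continuously on $(\Omega,u)\in L^2\times\R^T$. It lies below every bounded positive semidefinite pair that satisfies the two integral equations with $\succeq$ in place of $=$. The infimum \eqref{eq:phi} does not change if $u$ is also allowed to vary.
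\end{lemma}

\section{Error Lower Bound for All Sketches and Algorithms}\label{sec:lower}
\begin{theorem}\label{th:lower}
Fix $t\ge0$ and $\eta>0$, and let $d/m\to\gamma\in(0,1)$. For all large $m$ there is $n_0$ with the following property. For every $n\ge n_0$ and every $t$-query method, there are $A$ and $y$ with $y^\perp\neq0$ such that
\[
\norm{A\widetilde x-y}^2\ge(\Phi_t(\gamma)-\eta)\norm{y^\perp}^2
\]
with probability at least $1-\eta$.
\end{theorem}

The proof has three stages. First, on suitable random data the sketch reveals only the coordinates $v$ of Lemma \ref{lem:can}. Second, the law of $H$ is nearly invariant under rotations of short blocks of coordinates, which forces every algorithm to act like a linear one inside each block. Third, the Gram matrices of linear algorithms satisfy a discretization of \eqref{eq:ode}.

\section{Triangular Shrinkage Estimator for Least Squares}\label{sec:est}
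\subsection{The Estimator}
Fix a continuous control $\Omega$ and a vector $q$ with $q_1=1$. Put $r(s)=e^{s-\ell}$, solve $P'=-P\Omega$ with $P(\ell)=I$, and set
\begin{equation}\label{eq:F}
F(s)=(1-\gamma)P(0)^{-1}+2\int_0^s rP^{-1}\,ds'-r(s)\big(P(s)\Omega(s)\big)^{-1}.
\end{equation}
The diagonal entries of $P$ equal $1/r$, so $F$ is strictly lower triangular. Define $s_j$ by $r(s_j)=1-\gamma+\gamma j/d$.

Draw a Gaussian sketch and, if $t\ge1$, compute $g^1=\widehat L^{-T}A^T(A\widehat x-y)$. For $i=2,\dots,T$ put
\[
v^i_j=\sum_{l<i}F_{il}(s_j)\,g^l_j\quad(1\le j\le d),\qquad
g^i=\widehat L^{-T}A^TA\widehat L^{-1}v^i\quad(\text{only for }i\le t).
\]
The output is
\begin{equation}\label{eq:est}
\widetilde x=\widehat x+\widehat L^{-1}\sum_{i=2}^Tq_iv^i .
\end{equation}
For $i\ge2$, the vector $g^i$ is obtained from the gradient at $\widehat x+\widehat L^{-1}v^i$ by subtracting the first gradient. So this is a $t$-query method. Each step adds only triangular solves and diagonal scalings.

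\subsection{Upper Bound on Error}
\begin{theorem}\label{th:upper}
For the estimator \eqref{eq:est}, the law of $\norm{A\widetilde x-y}^2/\norm{y^\perp}^2$ does not depend on $n$, $A$ or $y$. If $t,\Omega,q$ are fixed and $d/m\to\gamma\in(0,1)$, this ratio converges in probability and in mean to $q^TX(\ell)q$, where $X$ solves \eqref{eq:ode} with $u=e_1$.
\end{theorem}

\subsection{Matching the Upper and Lower Bounds}
Continuous controls are dense among all controls. Lemma \ref{lem:ode} and the last two theorems therefore give the main result.

\begin{theorem}\label{th:main}
For every fixed $t\ge0$, if $m,d\to\infty$ with $d/m\to\gamma\in(0,1)$, then
\[
R_t(m,d)\longrightarrow\Phi_t(\gamma)-1 .
\]
\end{theorem}

\section{Explicit Values and Rates}\label{sec:expl}
\subsection{A Fixed Number of Gradients}
\begin{theorem}\label{th:explicit}
(a) For every $\gamma\in(0,1)$,
\[
\Phi_0(\gamma)=\frac1{1-\gamma},\qquad \Phi_1(\gamma)=\frac1{(1-\gamma)(1+\artanh\gamma)} .
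\]
With a Gaussian sketch, the value $\Phi_1$ is attained in the limit by
\[
\widetilde x=\widehat x-\frac{\widehat L^{-1}\diag\big(w(1-\gamma+\gamma j/d)\big)_{j\le d}\,\widehat L^{-T}A^T(A\widehat x-y)}{1+\artanh\gamma},
\]
where $w(r)=\frac{r^2}{2-r}-\int_{1-\gamma}^r\frac{x}{2-x}\,dx$.

(b) For every fixed $t$, as $\gamma\to1$,
\[
\Phi_t(\gamma)=(1+o(1))\,\frac{2^t\,t!}{(1-\gamma)\,\ell^{\,t}} .
\]
\end{theorem}

For comparison, the first three inverse moments of the Marchenko-Pastur law are $m_1=(1-\gamma)^{-1}$, $m_2=(1-\gamma)^{-3}$ and $m_3=(1+\gamma)(1-\gamma)^{-5}$. One preconditioned step from $\widehat x$ with the best scalar step size therefore has limiting error $\gamma(m_1-m_2^2/m_3)=\gamma^2/(1-\gamma^2)$. This exceeds $\Phi_1-1$ for all $\gamma$, by an unbounded factor as $\gamma\to1$.

\subsection{The Rate of Convergence}
Define $\rho_-(\gamma)\in(0,8/9)$ and $\rho_+(\gamma)$ by
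\[
\int_0^1\frac{dx}{\rho_-^{-1}-3x+2x^2}=\ell,\qquad
\rho_+=1-\prod_{j=1,3,5,\dots}\tanh^8(j\zeta),
\]
where $\zeta>0$ and $\theta\in(0,\pi/2)$ solve $\cosh\zeta=\sqrt2/\sin\theta$ and $2\theta\tan\theta=\ell$.

\begin{theorem}\label{th:rate}
For every $\gamma\in(0,1)$,
\[
\max\Big\{\rho_-(\gamma),\ \tfrac{15}{16}e^{-7/\ell}\Big\}\le\liminf_{t\to\infty}(\Phi_t-1)^{1/t}\le\limsup_{t\to\infty}(\Phi_t-1)^{1/t}\le\rho_+(\gamma)<\gamma .
\]
\end{theorem}

As $\gamma\to0$, expanding the integral gives $\rho_-=\gamma-\gamma^2/3+O(\gamma^3)$. As $\gamma\to1$, the lower bound tends to $15/16=0.9375$, while $\rho_+$ increases to
\[
1-\Big(\frac12\cdot\frac{49}{50}\cdot\frac{1681}{1682}\cdots\Big)^4=0.94249\ldots
\]
The following values are rounded evaluations of the formulas above.
\begin{center}
\begin{tabular}{c|ccc|cc}
$\gamma$&$\Phi_0-1$&one scalar step&$\Phi_1-1$&$\rho_-$&$\rho_+$\\\hline
0.5&1&0.333&0.291&0.428&0.453\\
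0.9&9&4.26&3.04&0.715&0.775\\
0.99&99&49.3&26.4&0.813&0.879
\end{tabular}
\end{center}

\section{Conclusion and Further Directions}\label{sec:conc}
For a fixed number of gradients in the proportional regime, the best use of an oblivious sketch is described exactly by \eqref{eq:ode}. Linear iterations with diagonal shrinkage suffice, and nonlinear algorithms gain nothing further in the worst case.

We have not solved the control problem in closed form for $t\ge2$, and the gap in Theorem \ref{th:rate} remains open. It would also be useful to let $t$ grow with $d$, to treat $n$ comparable to $m$, and to prove Theorem \ref{th:upper} for fast sketches.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:can}}
Scale $y$ so that $\norm{y^\perp}=1$. Factor $[y,A]=VM$, where $V$ has orthonormal columns and $M$ is lower triangular with positive diagonal, indexed by $0,\dots,d$. Then $M_{00}=1$.

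The matrix $SV$ is Gaussian. Write its last $d$ columns as $QL$ and its first column as $q_\perp-Q\xi$, with $Q^Tq_\perp=0$. By Bartlett's decomposition, $L$ and $\xi$ have the stated laws, and $L$, $\xi$, $(q_\perp,Q)$ are independent. Thus
\begin{equation}\label{eq:N}
S[y,A]=[q_\perp,Q]\,\widehat M,\qquad \widehat M=NM,\qquad N=\begin{pmatrix}1&0\\-\xi&L\end{pmatrix}.
\end{equation}
Define $v$ by $\widehat M(1,-x)=(1,-v)$. The sketched objective is $\norm{q_\perp}^2+\norm v^2$, so $v=\widehat L(x-\widehat x)$. The true objective is $\norm{N^{-1}(1,-v)}^2=1+\norm{L^{-1}(v-\xi)}^2$. \eop

\subsection{Proof of Lemma \ref{lem:ode}}
The entry $\Gamma_{ij}$ equals $X_{ij}$ plus terms that involve only entries of $X$ and $D$ with a smaller index sum. Their coefficients have degree at most two in $\Omega$, so they are integrable. By induction on $i+j$, the entry $X_{ij}$ solves a scalar equation $X_{ij}'=X_{ij}+(\text{known})$, and $D_{ij}$ is then an integral. This gives existence, uniqueness and continuity.

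The Picard iterates started from $(0,0)$ are positive semidefinite and increasing, and they stay below any supersolution. They are bounded by induction on $i$ and Gronwall's inequality, because $\Gamma_{ii}\le2X_{ii}+C\norm\Omega^2$ once the leading block of size $i-1$ is bounded. So they converge to the solution.

For an invertible lower triangular $R$, the substitution
\[
(\Omega,u,X,D,q)\mapsto(R\Omega R^{-1},Ru,RXR^T,RDR^T,R^{-T}q)
\]
preserves the system, the constraint and the objective. If $u_1\ne0$, we can arrange $Ru=e_1$. The case $u_1=0$ follows by continuity. \eop

\subsection{A Block Model}
Split $\{1,\dots,d\}$ into $k$ consecutive blocks with sizes $m\delta_b\in[m^{1/4},2m^{1/4}]$. A subscript $b$ on a vector denotes its part in block $b$. Put
\[
r_0=1-d/m,\quad r_b=r_{b-1}+\delta_b,\quad h_b=\delta_b/r_b,\quad \nu_1=r_1,\quad \nu_c=r_c-r_{c-2}\ \ (c\ge2).
\]
Let $W$ have row blocks of sizes $m\delta_b$ and column blocks of sizes $m\nu_c$. The block $W_{bc}$ has independent $\N(0,1/m)$ entries if $c\le b$ and is zero otherwise. The \emph{block law} of $(H,\xi)$ is that of $(WW^T,\xi)$, with $\xi\sim\N(0,I/m)$ independent of $W$. Let $\mathcal G$ be the group of block diagonal orthogonal matrices.

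\begin{lemma}\label{lem:block}
If $(H,\xi)$ is as in Lemma \ref{lem:can} and $O$ is independent and uniform on $\mathcal G$, then $(OHO^T,O\xi)$ has the block law. Events of block probability at most $e^{-cm}$, for a fixed $c>0$, have probability $o(1)$ under the law of Lemma \ref{lem:can}.
\end{lemma}

\noindent\emph{Proof.} For a diagonal block $L_b$ of $L$, the matrix $mL_b^TL_b$ is standard Wishart with $mr_b$ degrees of freedom. Hence so is $mO_bL_bL_b^TO_b^T$. Its lower Cholesky factor has the same diagonal degrees of freedom as $L_b$, in reverse order. The blocks of $L$ below the diagonal are Gaussian, so rotations do not change their law. Thus $OHO^T=L'L'^T$, where $L'$ is distributed as $L$ with the diagonal reversed in each block. Gram-Schmidt orthogonalization of the rows of $W$ gives the same law, since the $i$th row of block $b$ leaves $mr_b-i+1$ degrees of freedom.

We have $\mathrm{KL}(\chi^2_a\,\Vert\,\chi^2_{a'})\le C(a-a')^2/\min(a,a')$, so $\mathrm{KL}(L\,\Vert\,L')=O(\sqrt m)$. Now use the inequality $\mathbb P(E)\le(\mathrm{KL}(\mathbb P\Vert\mathbb P')+\log2)/\log(1/\mathbb P'(E))$. \eop

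\paragraph{The Fock model.} Start from Hilbert spaces $\mathcal S_b$ of \emph{sources}. Let $\mathcal R_b$ and $\mathcal C_c$ be the Hilbert spaces freely generated from them by isometries $J_{bc}:\mathcal C_c\to\mathcal R_b$ and $J'_{cb}:\mathcal R_b\to\mathcal C_c$, for $c\le b$. That is,
\[
\mathcal R_b=\mathcal S_b\oplus\bigoplus_{c\le b}J_{bc}\mathcal C_c,\qquad \mathcal C_c=\bigoplus_{b\ge c}J'_{cb}\mathcal R_b .
\]
In this model put $W_{bc}=\sqrt{\delta_b}\,J_{bc}+\sqrt{\nu_c}\,J'^*_{cb}$ and $H=WW^*$.

A \emph{word} $w$ is a product of copies of $H$ and of diagonal matrices that are constant on blocks, with entries in $[-1,1]$. For sources $x,x'$ we have $\ip x{wx'}=\sum_b\tau_b(w)\ip{x_b}{x_b'}$ for certain scalars $\tau_b(w)$.

In the matrix model, $\E w$ is scalar on each block by invariance, with value $\tau_b(w)+O(1/m)$. Indeed, in Wick's formula the noncrossing pairings sum to $\tau_b(w)$ \cite{voi,shl}, and every other pairing loses a free index. The error constant depends only on the length of $w$.

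By Lemma \ref{lem:block}, the matrix $H$ has a Wishart spectrum. It therefore lies in $\mathcal I=[\frac12(1-\sqrt\gamma)^2,5]$ outside an event of exponentially small probability. The Fock operator $H$ also has spectrum in $\mathcal I$ for large $m$. To see this, freeze the block proportions and let all dimensions grow. Wick's formula transfers the quadratic form bounds to the vectors obtained from sources by polynomials in the $W_{bc}$ and their adjoints, and these vectors are dense.

\paragraph{Typical sequences.} Let $z=(z^1,\dots,z^T)$ be further independent $\N(0,I_d/m)$ vectors. Call a deterministic sequence of instances $(H,\xi,z)$, with $m\to\infty$, \emph{typical} if:
\begin{enumerate}
\item the spectrum of $H$ eventually lies in $\mathcal I$, and $\sum_b\norm{\Gram(\xi_b,z_b)-\delta_bI}\to0$;
\item $\ip x{wx'}-\sum_b\tau_b(w)\ip{x_b}{x'_b}\to0$ for every sequence of words of bounded length. Each of $x,x'$ may be $\xi$, some $z^i$, or any bounded sequence of vectors supported on $o(k)$ blocks.
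\end{enumerate}

\begin{lemma}\label{lem:typ}
From any sequence of events of block probability $e^{-o(m)}$ one can select a typical sequence of instances.
\end{lemma}

\noindent\emph{Proof.} Fix a word length and a tolerance, and condition on $\xi$ and $z$ having bounded norms. For fixed $w,x,x'$, the map $W\mapsto\ip x{wx'}$ has a bounded Lipschitz constant on $\{\norm W^2\le5\}$. By Gaussian concentration, the tolerance in condition 2 fails with probability at most $e^{-cm}$.

The diagonal factors have nets of size $e^{O(k)}=e^{o(m)}$. Unit vectors supported on $\epsilon k$ blocks have a net of size at most $e^{cm/4}$ when $\epsilon$ is small. So the tolerance holds uniformly outside an exponentially small event. The same is true of condition 1, by Bernstein's inequality and a union bound over $2^k$ sign patterns for each entry.

An event of probability $e^{-o(m)}$ eventually meets any finite intersection of these good events. A diagonal argument finishes the proof. \eop

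\subsection{Gram Matrices of Linear Schemes}
Matrices of size $T\times T$ act on $T$-tuples of vectors by forming linear combinations. A \emph{scheme} generates tuples $v$ and $g$ by
\begin{equation}\label{eq:scheme}
Hg=v-u\xi,\qquad v_b=F_bg_b+C_bz_b+a_b .
\end{equation}
Here $u\in\R^T$, each $F_b$ is strictly lower triangular, each $C_b$ is lower triangular, and $a$ is a tuple of vectors. A sequence of schemes is \emph{bounded} if $u$, $F_b$, $C_b$ and the norms $\norm{a^i}$ are uniformly bounded, and $a$ is supported on $o(k)$ blocks. The \emph{energy matrix} is
\[
\mathcal E_{ij}=u_iu_j+\ip{g^i}{Hg^j}.
\]
If $u^Tq=1$, the objective \eqref{eq:can} at $\sum_iq_iv^i$ equals $q^T\mathcal Eq$.

To run a scheme in the Fock model, take the sources $\xi_b,z^1_b,\dots,z^T_b$ orthogonal, with squared norm $\delta_b$. Take the sources $a_b$ orthogonal to these, with their actual Gram matrix.

\begin{lemma}\label{lem:se}
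(a) Along a typical sequence, for bounded schemes, the difference between $\mathcal E$ and its Fock value tends to zero. So does the sum over $b$ of the norms of the differences between $\Gram(g_b,z_b)$ and its Fock value.

(b) For every $F$ there are unique lower triangular $\Theta_b$ with diagonal entries $1/(r_{b-1}r_b)$ such that
\begin{equation}\label{eq:dyson}
F_b=\sum_{c\le b}\nu_cP_{c-1}^{-1}-\Theta_b^{-1},\qquad P_b=I+\sum_{b'>b}\delta_{b'}\Theta_{b'} .
\end{equation}
Put $\Omega_b=r_bP_{b-1}^{-1}\Theta_b$, which has unit diagonal. In the Fock model $\mathcal E=X_k$, where $X_b,D_b,Z_b\succeq0$ satisfy $X_0=uu^T$, $D_k=0$ and
\begin{equation}\label{eq:disc}
\begin{gathered}
X_b=X_{b-1}+h_b\Gamma_b,\qquad D_{b-1}=(1-h_b)^2D_b+(1-h_b)h_b\Gamma_b,\\
\Gamma_b=\Omega_b(X_b+Z_b)\Omega_b^T+(I-\Omega_b)D_b(I-\Omega_b)^T .
\end{gathered}
\end{equation}
If $C=0$ and $a=0$, then $Z=0$.

(c) The matrices $Y_b=X_b+(1-h_b)D_b$ satisfy $e^{-2/r_0}X_k\preceq Y_b\preceq X_k$. If $a_b=0$, the part of the Fock tuple $g_b$ orthogonal to $z_b$ has Gram matrix $\delta_b\Theta_bY_b\Theta_b^T$.
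\end{lemma}

\noindent\emph{Proof.} (a) Replace $H^{-1}$ in both models by a polynomial that approximates $1/x$ uniformly on $\mathcal I$. Each $g^i$ becomes a bounded combination of words applied to $\xi,z,a$, and typicality applies. Cross terms between $a$ and $(\xi,z)$ vanish in the limit, because $\xi$ and $z$ have norm $o(1)$ on any $o(k)$ blocks. For the sum over blocks, insert one more diagonal factor with entries $\pm1$.

(b) Consider the positive $k\times k$ matrix $\mathcal K$ given by
\[
(\mathcal Kx)_b=\sum_{c\le b}\nu_cr_{c-1}^2\sum_{b'\ge c}\frac{\delta_{b'}}{(r_{b'-1}r_{b'})^2}\,x_{b'} .
\]
We show below that its spectral radius is less than one.

The diagonal of $P_b$ is $1/r_b$, and $\sum_{c\le b}\nu_cr_{c-1}=r_{b-1}r_b$. So the diagonal part of \eqref{eq:dyson} holds. For $i>j$, the $(i,j)$ entry of \eqref{eq:dyson} reads $(I-\mathcal K)x=(\text{known})$. Here $x_b=(r_{b-1}r_b)^2(\Theta_b)_{ij}$, and the right side involves only $F$ and entries of $\Theta$ closer to the diagonal. This determines $\Theta$.

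In the Fock model, solve
\begin{equation}\label{eq:ansatz}
g_b=-\Theta_b\Big(\sqrt{\delta_b}\sum_{c\le b}J_{bc}f_c+u\xi_b-C_bz_b-a_b\Big),\qquad
f_c=\sqrt{\nu_c}\,P_{c-1}^{-1}\sum_{b\ge c}J'_{cb}g_b
\end{equation}
by repeated substitution. Successive terms are orthogonal. Their Gram matrices are the iterates of a linear map that is block triangular in the entries $(i,j)$, with diagonal blocks similar to $\mathcal K$. So the series converges.

From \eqref{eq:ansatz} we get $(W^*g)_c=-(P_{c-1}-I)f_c+P_{c-1}f_c=f_c$. It follows that
\[
(Hg)_b=\sqrt{\delta_b}\sum_{c\le b}J_{bc}f_c+\sum_{c\le b}\nu_cP_{c-1}^{-1}g_b=F_bg_b+C_bz_b+a_b-u\xi_b .
\]
Thus $g$ is the solution of \eqref{eq:scheme}. Define
\[
Y_b=uu^T+\sum_{c\le b}\Gram(f_c),\qquad D_b=r_bP_b^{-1}\sum_{b'>b}\Gram(g_{b'})\,P_b^{-T},
\]
and $Z_b=C_bC_b^T+\Gram(a_b)/\delta_b$. Then $\mathcal E=Y_k$, and orthogonality gives
\[
\Gram(g_b)=\delta_b\Theta_b(Y_b+Z_b)\Theta_b^T,\qquad \Gram(f_c)=\nu_cD_{c-1}/r_{c-1}.
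\]
Since $P_b=P_{b-1}(I-h_b\Omega_b)$, these equations become $Y_0=uu^T$, $D_k=0$ and
\begin{equation}\label{eq:YD}
\begin{aligned}
Y_b&=Y_{b-1}+\nu_bD_{b-1}/r_{b-1},\\
D_{b-1}/(1-h_b)&=(I-h_b\Omega_b)D_b(I-h_b\Omega_b)^T+h_b\Omega_b(Y_b+Z_b)\Omega_b^T .
\end{aligned}
\end{equation}
Put $X_b=Y_b-(1-h_b)D_b$ for $b\ge1$, and $X_0=uu^T$. The first equation says that $X_{b-1}=Y_b-D_{b-1}/(1-h_b)$. Expanding the second shows that \eqref{eq:YD} is equivalent to \eqref{eq:disc}.

This equivalence is purely algebraic, so we can use it to bound $\mathcal K$. For $T=1$, $u=1$ and $Z=0$, the Gram equations say $Y=\mathbf 1+\mathcal KY$. In this case \eqref{eq:disc} has the solution $X_b=r_b/r_0$, with $D_b\ge0$ determined backwards. So there is a positive vector $Y$ with $\mathcal KY<Y$ entrywise, and the spectral radius of $\mathcal K$ is less than one.

It remains to show that $X_b\succeq0$. Suppose that $X_{b-1}\succeq0$. Given a vector $p'$, solve $p'=(I-h_b\Omega_b^T)p$, and let $|\cdot|$ be the seminorm of $Y_b$. By \eqref{eq:YD} and Cauchy-Schwarz,
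\[
p'^TD_bp'\le|p|^2-|p-p'|^2/h_b\le|p'|^2/(1-h_b).
\]
This is the claim for $X_b$.

(c) The $Y_b$ increase to $Y_k=X_k$. The last inequality gives $Y_{b+1}\preceq(1+\nu_{b+1}/r_{b-1})Y_b$, and $\sum\nu_b\le2$. The final assertion is read off from \eqref{eq:ansatz}. \eop

\subsection{Proof of Theorem \ref{th:lower}}
\paragraph{Step 1: hard instances.} Take $[y,A]=VM$, where $V$ is a uniformly random orthonormal frame. The matrix $M$ is independent of $V$ and lies in the group of lower triangular matrices with positive diagonal and $M_{00}=1$. This group is solvable, hence amenable. So it carries probability measures $\pi_j$ with $\norm{N\pi_j-\pi_j}_{TV}\to0$ for each group element $N$ \cite{bm}. Draw $M$ from $\pi_j$.

Any sketch factors as $S=S_1S_0$, where $S_0$ has $m$ orthonormal rows. The matrix $\sqrt{n/m}\,S_0V$ is independent of $S$, and its law does not depend on the sketch. As $n\to\infty$ it converges in total variation to a matrix of independent $\N(0,1/m)$ entries \cite{del}. The oracle depends only on $M$. So, with an arbitrarily small error in probability, we may assume \eqref{eq:N} and reveal $(q_\perp,Q,\widehat M)$ to the algorithm.

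By dominated convergence, as $j\to\infty$ this triple becomes independent of $N$ in total variation. Given $\widehat M$, the oracle is the oracle for \eqref{eq:can}. It therefore suffices to consider deterministic algorithms that query \eqref{eq:can} and know nothing else about $(H,\xi)$.

By Lemma \ref{lem:block}, it is enough to prove the following under the block law: uniformly over algorithms, the output has objective at most $\Phi_t-\eta$ with exponentially small probability. Suppose not. Then along a subsequence there are algorithms for which this event has probability $e^{-o(m)}$.

\paragraph{Step 2: queries lie in small spans.} Treat the output as query number $T$. We may assume that the queries are affinely independent and that the output lies in their affine hull. Indeed, the answer to a dependent query is already known, so that query can be replaced by a new one.

Write $(H,\xi)=(OH_0O^T,O\xi_0)$, where $O$ is uniform on $\mathcal G$ and independent of $(H_0,\xi_0)$. Condition on $(H_0,\xi_0)$. Answering a query requires, in each block, one evaluation of $O_b^T$ and one of $O_b$, each at a vector determined by the past.

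Given the past, $O_b$ is known on a subspace and is a uniform isometry on its orthogonal complement. So $O_b^Tv^i_b$ is a vector in that subspace plus a multiple of a uniform direction in the complement. Generate this direction by projecting a fresh Gaussian vector $z_b^i$.

We now work in the frame of $(H_0,\xi_0)$ and drop the subscript. By induction, the tuple $z$ is independent of $(H,\xi)$ and
\begin{equation}\label{eq:span}
Hg^i=v^i-u_i\xi,\qquad v_b^i\in\operatorname{span}\{g_b^1,\dots,g_b^{i-1},z_b^1,\dots,z_b^i\},
\end{equation}
with $u_i=1$. By Lemma \ref{lem:typ} we can choose a typical sequence of runs whose outputs have objective at most $\Phi_t-\eta$. The rest of the argument is deterministic.

Apply Gram-Schmidt to the pairs $(u_i,v^i)$ in the energy inner product. This preserves \eqref{eq:span} and makes $\mathcal E=I$. Now $\norm u\le1$, all $v^i$ and $g^i$ are bounded, and
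\begin{equation}\label{eq:contra}
\norm u^{-2}=\min_{u^Tq=1}q^T\mathcal Eq\le\Phi_t-\eta .
\end{equation}

\paragraph{Step 3: approximation by bounded schemes.} The coefficients in \eqref{eq:span} may be unbounded. We claim that, along a subsequence, for every $\epsilon>0$ there are bounded schemes with the same $u$ whose vectors $\widetilde g^j$ satisfy $\limsup_m\norm{\widetilde g^j-g^j}\le\epsilon$ for all $j$. Suppose this holds for the first $i-1$ queries.

Apply Lemma \ref{lem:se} to an approximating scheme with $i-1$ steps. If $\epsilon$ is small, its energy matrix is eventually at least $I/2$, so $Y_b\succeq cI$. The diagonal entries of $\Theta_b$ are at least one. Hence, outside $o(k)$ blocks, the Fock value of $\delta_b^{-1}\Gram(\widetilde g_b^{<i},z_b^{\le i})$ has determinant bounded below. The average of its trace over the blocks is bounded above. Neither bound depends on $\epsilon$.

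By Markov's inequality and Lemma \ref{lem:se}(a), for each $\theta>0$ the actual matrix $\delta_b^{-1/2}(\widetilde g_b^{<i},z_b^{\le i})$ has smallest singular value at least $c(\theta)>0$, outside a fraction $\theta+o(1)$ of the blocks. Now take $\epsilon$ small compared with $\sqrt\theta\,c(\theta)$. The same statement follows for $g$ itself, with $c(\theta)/2$ and $2\theta$.

Let $\lambda_b$ be the smallest norm of a coefficient vector for $v_b^i$ in \eqref{eq:span}. Since $\sum_b\norm{v_b^i}^2$ is bounded, we have shown that the empirical distributions of the $\lambda_b$ are tight.

Pass to a subsequence along which the measures with mass $\norm{v_b^i}^2$ at $\lambda_b$ converge weakly on $[0,\infty]$. There are then numbers $K_m\to\infty$, growing slowly enough that
\[
\lim_{K\to\infty}\limsup_m\sum_{b:\,K<\lambda_b\le K_m}\norm{v_b^i}^2=0 .
\]
By tightness, only $o(k)$ blocks have $\lambda_b>K_m$. Define step $i$ of a scheme as follows. Where $\lambda_b\le K$, keep the coefficients. Where $K<\lambda_b\le K_m$, use zero. Where $\lambda_b>K_m$, use zero coefficients and set $a_b^i=v_b^i$.

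This step is bounded. Choose $K$ large, and then approximate the earlier steps to an accuracy much smaller than $\epsilon/K$. This proves the claim for $i$.

\paragraph{Step 4: passing to the limit.} Let $\epsilon\to0$ slowly and apply Lemma \ref{lem:se}. We obtain solutions of \eqref{eq:disc} with $X_k\to I$, $\max_bh_b\to0$ and $r_0\to1-\gamma$. We may assume that $u$ converges. Regard $X_b,D_b,\Omega_b$ as step functions of $s=\log(r_b/r_0)$, with the interval rescaled by a factor $1+o(1)$ to $[0,\ell]$.

By Lemma \ref{lem:se}(c), we have $X_b+D_b\succeq cI$, and $D_b$ is bounded. So $\tr\Gamma_b\ge c'\norm{\Omega_b}_F^2-C$. Since $\sum h_b\Gamma_b\preceq X_k$, the controls are bounded in $L^2$. Along a subsequence they converge weakly to a control $\Omega$.

The bounded functions $X_b$ and $D_b/r_b^2$ are monotone. By Helly's theorem we may assume that $X$ and $D$ converge pointwise. Then $X^{1/2}\Omega^T$ and $D^{1/2}(I-\Omega)^T$ converge weakly in $L^2$. Drop the terms $Z_b\succeq0$ and use weak lower semicontinuity of the norm. The limits satisfy \eqref{eq:ode} with $\succeq$, and also $uu^T+\int_0^\ell\Gamma\preceq I$.

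By Lemma \ref{lem:ode}, the exact solution for $(\Omega,u)$ has $X(\ell)\preceq I$. Taking $q=u/\norm u^2$ gives $\Phi_t\le\norm u^{-2}$. This contradicts \eqref{eq:contra}. \eop

\subsection{Proof of Theorem \ref{th:upper}}
The estimator is linear in $y$ and uses only the oracle for \eqref{eq:can}. So the first assertion follows from Lemma \ref{lem:can}.

Let $\Omega_b$ be the value of $\Omega(s_j)$ at the last index $j$ of block $b$. Define $P_k=I$, $P_{b-1}=P_b(I-h_b\Omega_b)^{-1}$ and $\Theta_b=P_{b-1}\Omega_b/r_b$, and define $F_b$ by \eqref{eq:dyson}. By the convergence of Euler's method, these weights differ uniformly by $o(1)$ from \eqref{eq:F}. It therefore suffices to analyze the scheme with weights $F_b$, $u=e_1$, $C=0$ and $a=0$.

This scheme commutes with $\mathcal G$, so by Lemma \ref{lem:block} we may use the block law. Lemmas \ref{lem:typ} and \ref{lem:se} give $\mathcal E-X_k\to0$ in probability. System \eqref{eq:disc} with $Z=0$ is an Euler discretization of \eqref{eq:ode}. Solving both entry by entry, as in Lemma \ref{lem:ode}, shows that $X_k\to X(\ell)$.

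Finally, the objective is bounded by a fixed polynomial in $\norm\xi$ and $\norm{H^{-1}}$. All their moments stay bounded, because an $m\times d$ standard Gaussian matrix $G$ satisfies
\[
\mathbb P\Big(\norm{G^\dagger}\ge\frac{e\sqrt m}{m-d+1}\,x\Big)\le x^{-(m-d+1)}\qquad(x\ge1)
\]
\cite[Appendix A]{hmt}. This gives convergence in mean. \eop

\subsection{Two Tools for the Control Problem}
\paragraph{Comparison inequalities.} For lower bounds, replace $uu^T$ in \eqref{eq:ode} by $uu^T+\eta I$, so that all inverses exist. The bounds below do not depend on $\eta$, and we let $\eta\to0$ at the end.

Put $Y=X+D$, so that $Y'=2D$ and $Y(\ell)=X(\ell)$. The leading $i\times i$ blocks of $X$ and $D$ solve the system of size $i$. For those blocks define
\[
\mu_i(s)=\min_q\,(1-2u^Tq+q^TXq),\qquad \varepsilon_i(s)=\min_q\,(1-2u^Tq+q^TYq),
\]
and set $\varepsilon_0=1$. For the given control, the minimum over $q$ in \eqref{eq:phi} is $1/(1-\mu_T(\ell))$.

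In size $i+1$, let $q=X^{-1}u$ and $p=(I-\Omega^T)q$. The vector $p$ is supported on the first $i$ coordinates. Hence
\[
\mu_{i+1}'=q^T\Gamma q=u^Tq-2u^Tp+p^TYp\ge\varepsilon_i-\mu_{i+1}.
\]
Since $\mu_{i+1}(0)\ge0$, this integrates to
\begin{equation}\label{eq:fwd}
\mu_{i+1}(s)\ge\int_0^se^{s'-s}\varepsilon_i(s')\,ds' .
\end{equation}
Next let $\tau_s=\min(s+E,\ell)$, where $E$ is exponential with rate $2$. The equation $Y'=2(Y-X)$ gives $Y(s)=\E X(\tau_s)$. Minimize over $q$, first freely and then subject to $u^Tq=1$, to obtain
\begin{equation}\label{eq:bwd}
\varepsilon_i(s)\ge\E\mu_i(\tau_s),\qquad \frac1{1-\varepsilon_i(s)}\ge\E\frac1{1-\mu_i(\tau_s)} .
\end{equation}

\paragraph{Toeplitz controls.} For upper bounds, take $u=e_1$. Let $\Omega$ be the constant lower triangular Toeplitz matrix of a real power series $\omega(z)$ with $\omega(0)=1$. Then $X_{ij}(\ell)$ is the coefficient of $z^{i-1}w^{j-1}$ in $\mathsf X(\ell)$, where
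\begin{equation}\label{eq:scalar}
\mathsf X'=\alpha\mathsf X+\beta\mathsf D,\qquad \mathsf D'=2\mathsf D-\mathsf X',\qquad \mathsf X(0)=1,\quad\mathsf D(\ell)=0,
\end{equation}
with $\alpha=\omega(z)\omega(w)$ and $\beta=(1-\omega(z))(1-\omega(w))$. This follows by comparing coefficients and using uniqueness.

\subsection{Proof of Theorem \ref{th:explicit}}
(a) For every control, $X_{11}=e^s$ and $Y_{11}=e^s(2-r(s))$. This gives $\Phi_0=e^\ell$. Let
\[
J=\int_0^\ell\frac{ds}{2-r(s)}=\artanh\gamma .
\]
Inequality \eqref{eq:fwd} gives $1-\mu_2(\ell)\le e^{-\ell}(1+J)$.

For the converse, take $\Omega_{21}=-1/(2-r)$. The remaining equations are
\[
X_{21}'=X_{21}+\Omega_{21}X_{11},\qquad X_{22}'=X_{22}+2\Omega_{21}X_{21}+\Omega_{21}^2Y_{11}.
\]
They give $X_{21}(\ell)=-e^\ell J$ and $X_{22}(\ell)=e^\ell(J^2+J)$. With $q=(1,1/(1+J))$ we get $q^TX(\ell)q=e^\ell/(1+J)$. An integration by parts in \eqref{eq:F} shows that
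\[
F_{21}=r^2\Omega_{21}-\int_0^sr^2\Omega_{21}\,ds'=-w(r),
\]
which is the stated estimator.

(b) Let $p_i(s)=e^s(1-\mu_{i+1}(s))$, so that $p_0\le1$. By \eqref{eq:bwd} and Cauchy-Schwarz,
\[
1-\varepsilon_{i+1}(s)\le\frac{\E[e^{\tau_s}p_i(\tau_s)]}{(\E e^{\tau_s})^2},\qquad \E e^{\tau_s}=e^s(2-e^{s-\ell}).
\]
The moments $\E[e^{\tau_s-s}(\tau_s-s)^j]$ are bounded uniformly in $s$ and $\ell$. Also $1/(2-e^{s-\ell})\le(1+e^{s-\ell})/2$. Insert these facts in \eqref{eq:fwd}. By induction on $i\ge1$,
\[
p_i(s)\le(s/2)^i/i!+C_i(1+s)^{i-1},
\]
uniformly in $\ell$ and the control. Taking $i=t$ and $s=\ell$ proves the lower bound on $\Phi_t$.

For the upper bound take $\omega(z)=1-z$. The exponents of \eqref{eq:scalar} solve $(\kappa-\alpha)(2-\kappa)=\beta\kappa$. Near $z=w=0$, one exponent $\kappa_2$ is close to $2$, and the other is
\[
\kappa_1=1-z-w+2zw+O\big(|zw|(|z|+|w|)\big).
\]
Solving the boundary problem gives, uniformly in a complex neighbourhood of the origin,
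\[
\mathsf X(\ell)=\frac{1-\kappa_1/\kappa_2}{1-\kappa_1/2}\,e^{\kappa_1\ell}\,\big(1+O(e^{-\ell/2})\big).
\]
Multiply by $e^{\ell z+\ell w}$ and replace $(z,w)$ by $(z,w)/\sqrt\ell$. After division by $e^\ell$, the result converges locally uniformly to $e^{2zw}$.

On coefficients, the first two operations are a congruence by a lower triangular matrix $R$. So $e^{-\ell}RX(\ell)R^T\to\diag(2^i/i!)_{i=0}^t$, while $Re_1=(\ell^{i/2}/i!)_{i=0}^t$. The last coordinate of $Re_1$ dominates, and therefore
\[
e_1^TX(\ell)^{-1}e_1=(1+o(1))\,e^{-\ell}(\ell/2)^t/t! .
\]
The reciprocal of this quantity bounds $\Phi_t$ from above. \eop

\subsection{Proof of Theorem \ref{th:rate}}
\paragraph{The upper bound.} Fix $c$ with $\sqrt2<c<\sqrt2/\sin\theta$, and consider the ellipse $|\omega|+|1-\omega|\le c$. Picard iteration in \eqref{eq:scalar} gives
\[
\mathsf X(\ell)=1+\sum_{i\ge1,\,j\ge0}c_{ij}\alpha^i\beta^j,\qquad c_{ij}\ge0 .
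\]
For positive $\alpha,\beta$, this series is bounded by any positive solution of \eqref{eq:scalar}.

Take $\omega$ on the boundary of the ellipse, and put $a=|\omega|$, $b=|1-\omega|$, $\alpha=a^2$, $\beta=b^2$. The ratio $x=\mathsf X/\mathsf D$ satisfies $x'=(a^2x+b^2)(1+x)-2x$, with $x(\ell)=\infty$. The time it takes to travel from $0$ to $\infty$ is
\[
\int_0^\infty\frac{dy}{ab(1-y)^2+(c^2-2)y},
\]
by the substitution $x=by/a$. Since $ab\le c^2/4$, this is at least its value at $ab=c^2/4$. That value is $2\theta_c\tan\theta_c>\ell$, where $\sin\theta_c=\sqrt2/c$. So a positive solution exists, and by compactness it is bounded uniformly along the boundary.

By monotonicity in $(\alpha,\beta)$, the sequence-valued function $\Psi(\omega)=(\sqrt{c_{ij}}\,\omega^i(1-\omega)^j)_{i,j}$ is bounded in Euclidean norm throughout the ellipse. It is analytic there, and $\Psi(0)=0$.

Let $\omega(z)$ map the unit disc conformally onto the ellipse, with $\omega(0)=1$ and $\omega(z_0)=0$ for some $z_0\in(0,1)$. By symmetry its coefficients are real. Write $\Psi(\omega(z))=\sum\Psi_iz^i$, so that $\sum\norm{\Psi_i}^2<\infty$. For the corresponding Toeplitz control and $q_i=z_0^{i-1}$,
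\[
q^TX(\ell)q-1=\Big\lVert\sum_{i\le t}\Psi_iz_0^i\Big\rVert^2=\Big\lVert\sum_{i>t}\Psi_iz_0^i\Big\rVert^2\le Cz_0^{2t}.
\]
Write $c=\cosh\zeta_c$. Schwarz's map from the ellipse to the disc sends the foci to $\pm\sqrt{\mathsf k}$, where $\mathsf k$ is the elliptic modulus with nome $e^{-4\zeta_c}$ \cite{sz}. So $z_0^2=4\mathsf k/(1+\mathsf k)^2$. By Landen's transformation, this is the squared modulus with nome $e^{-2\zeta_c}$. Jacobi's product formula then gives
\[
1-z_0^2=\prod_{j\text{ odd}}\tanh^8(j\zeta_c).
\]
Letting $c$ increase to $\sqrt2/\sin\theta$ proves the bound $\rho_+$.

To compare it with $\gamma$, put $\sigma=\sin^2\theta$. Then $\tanh^2\zeta=1-\sigma/2$ and $e^{-2\zeta}\le(3-2\sqrt2)\sigma$. Therefore
\begin{align*}
-\log(1-\rho_+)&=-4\log(1-\sigma/2)+16\sum_{j=3,5,\dots}\artanh(e^{-2j\zeta})\\
&\le2\sigma+0.78\sigma^2+0.09\sigma^3<2\sigma+\tfrac43\sigma^2\le2\theta\tan\theta=\ell .
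\end{align*}
This says that $\rho_+<\gamma$.

\paragraph{The lower bound $\rho_-$.} Solve $x'=\rho_-^{-1}-3x+2x^2$ with $x(0)=0$, so that $x(\ell)=1$. Solve $\varepsilon'=2(1-x)\varepsilon$ with $\varepsilon(0)=1$, and put $\mu=x\varepsilon$. Then
\[
\varepsilon(s)=\E\mu(\tau_s),\qquad \int_0^se^{s'-s}\varepsilon(s')\,ds'=\rho_-\mu(s).
\]
Also $\mu_1(s)\ge1-e^{-s}\ge c\mu(s)$ for some $c>0$. Inequalities \eqref{eq:fwd} and \eqref{eq:bwd} give $\mu_{t+1}\ge c\rho_-^t\mu$ for every control. Hence $\Phi_t-1\ge c'\rho_-^t$.

\paragraph{The lower bound $\frac{15}{16}e^{-7/\ell}$.} Let $Y=\Lambda\Lambda^T$ be the lower Cholesky factorization. Put
\[
U=\Lambda^{-1}D\Lambda^{-T},\qquad B=\Lambda^{-1}\Lambda',\qquad \widetilde\Omega=\Lambda^{-1}\Omega\Lambda,\qquad \Delta=\Lambda^{-1}u .
\]
Then $0\preceq U\preceq I$, the matrix $B$ is lower triangular with $B+B^T=2U$, and $\varepsilon_i=1-\sum_{j\le i}\Delta_j^2$. Write row $i$ of $\widetilde\Omega$ as $e_i+n_i$, and define
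\[
V_i=\norm{n_i}^2,\qquad p_i=\sum_{j\le i}\Delta_j(e_j+n_j),\qquad x_i=\sqrt{6/\varepsilon_i}\,\norm{p_i},\qquad z_i=1-\frac{\varepsilon_i}{\varepsilon_{i-1}},
\]
with $x_0=0$. We prove two integral bounds and one pointwise bound.

\emph{First integral bound.} Since $\Gamma=\Omega Y\Omega^T-\Omega D-D\Omega^T+D$ and $D'=2D-\Gamma$,
\[
U'=U-BU-UB^T+\widetilde\Omega U+U\widetilde\Omega^T-\widetilde\Omega\widetilde\Omega^T .
\]
Taking traces,
\[
\tr U'=\sum_i(3B_{ii}-2B_{ii}^2-1)-\sum_{i>j}\big(B_{ij}^2-B_{ij}\widetilde\Omega_{ij}+\widetilde\Omega_{ij}^2\big)\le\frac T8-\frac34\sum_iV_i .
\]
Integration gives
\begin{equation}\label{eq:I1}
\int_0^\ell\sum_{i=1}^T\big(V_i-\tfrac16\big)\,ds\le\tfrac43T .
\end{equation}

\emph{Second integral bound.} In the leading block of size $i$, let $q=Y^{-1}u$ and $f=\Lambda^{-1}Dq$. Then $p_i=\Lambda^T\Omega^Tq$ and $\varepsilon_i'=2q^TDq\in[0,2\varepsilon_i]$. Differentiating again,
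\[
\varepsilon_i''=\varepsilon_i'-2\norm{p_i}^2+4\ip{p_i}f-8\norm f^2\le\varepsilon_i'-\tfrac32\norm{p_i}^2 .
\]
So $\kappa_i=\varepsilon_i'/\varepsilon_i-\frac12$ lies in $[-\frac12,\frac32]$ and satisfies
\[
\tfrac14(x_i^2-1)\le-\kappa_i'-\kappa_i^2 .
\]
In particular $\int_0^\ell x_T^2\,ds\le\ell+8$.

Multiply the last display by $z_i$ and integrate by parts, using $z_i'=-(1-z_i)(\kappa_i-\kappa_{i-1})$. This gives
\[
\tfrac14\int z_i(x_i^2-1)\le2-\int\big(\kappa_i^2-(1-z_i)\kappa_i\kappa_{i-1}\big)\le2-\tfrac12\int(\kappa_i^2-\kappa_{i-1}^2).
\]
Since $\kappa_0=-\frac12$, summing over $i$ yields
\begin{equation}\label{eq:I2}
\int_0^\ell\sum_{i=1}^Tz_i(x_i^2-1)\,ds\le8T+\ell/2 .
\end{equation}

\emph{Pointwise bound.} We claim that
\begin{equation}\label{eq:pt}
-\log(1-z_i)\le\log\tfrac{16}{15}+0.3\big(V_i-\tfrac16\big)+0.8z_i(x_i^2-1)+0.4(x_i-x_{i-1}).
\end{equation}
Write $z=z_i$, $x=x_i$ and $\bar x=\sqrt{6/\varepsilon_{i-1}}\,\norm{p_{i-1}+\Delta_in_i}$. Because $z=\Delta_i^2/\varepsilon_{i-1}$, we have
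\[
(1-z)x^2=6z+\bar x^2,\qquad 0.4\,|x_{i-1}-\bar x|\le0.4\sqrt{6zV_i}\le0.3V_i+0.8z .
\]
Put $\delta=x-\bar x\ge0$, so that $z(6+x^2)=\delta(2x-\delta)$. It suffices to show that
\begin{equation}\label{eq:one}
0.4\delta+0.8z(x^2-2)\ge\psi(z):=-\log(1-z)-\log\tfrac{16}{15}+0.05 .
\end{equation}
This is clear for $z=0$. If $z>\frac12$, then $x^2\ge6z/(1-z)\ge6$. The left side is then at least $\frac4{15}x^2\ge-\log(1-z)\ge\psi(z)$.

Let $0<z\le\frac12$. From $x^2\ge2x-1$ we get $2x(\delta-z)\ge5z+\delta^2$. Thus $y=\delta-z$ is positive, and $2x\ge z(5+z)/y+2z+y$. Use $x^2\ge2x-1$ once more, followed by the arithmetic-geometric mean inequality. The left side of \eqref{eq:one} is at least
\[
0.4(1+2z)y+\frac{0.8z^2(5+z)}y+1.6z^2-2z\ \ge\ G(z):=0.8z\,\varrho(z)+1.6z^2-2z,
\]
where $\varrho(z)=\sqrt{10+22z+4z^2}$. At $z=\frac1{16}$ we have $G=\psi=0.05$ and $G'=\psi'=\frac{16}{15}$. Since $\varrho'\ge2$ and $\varrho''=-81/\varrho^3\ge-2.6$, we also have $G''\ge4\ge\psi''$ on $[0,\frac12]$. So $G\ge\psi$ there, which proves \eqref{eq:pt}.

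\emph{Conclusion.} Sum \eqref{eq:pt} over $i$ and integrate over $s$. The left side telescopes to $\int\log(1/\varepsilon_T)$. Since $Y$ is increasing, $\varepsilon_T(s)\le\varepsilon_T(\ell)=\mu_T(\ell)$. By \eqref{eq:I1} and \eqref{eq:I2},
\[
\ell\log\frac1{\mu_T(\ell)}\le\ell\,T\log\tfrac{16}{15}+6.8\,T+0.4\,\ell+0.4\sqrt{\ell(\ell+8)} .
\]
This holds for every control. Hence $\Phi_t-1\ge c(\gamma)\big(\tfrac{15}{16}e^{-7/\ell}\big)^{t+1}$ for some $c(\gamma)>0$. \eop

\end{document}
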